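# The Limit of Step Size Determination for Dynamic Stochastic User Equilibrium: An Exact Local Criterion for the Logit Bottleneck Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Du, Tan and Chen (2021) accelerated stochastic traffic assignment with the Barzilai-Borwein (BB) step size. They also proposed their algorithm, with bounds on the step size, for models with departure time choice. We determine the limit of this approach for logit departure time choice at one congested bottleneck with linear earliness and lateness penalties. Some choice of step sizes in [0,1] gives local linear convergence, with uniform constants, if and only if the moment generating function of the travelers' marginal external cost has no zero in the disc |z + 1/2| ≤ 1/2. For all positive penalties with earliness cheaper than queueing, the criterion fails once the peak is long enough. The method of successive averages and constant steps in (0,1) then converge only from a meagre set of starting points. For penalty ratios 0.6 and 2.4 there is a single threshold: the dispersion parameter times the demand-to-capacity ratio has a critical value between 13.7 and 14.8. Above it, there are starting points arbitrarily near the equilibrium from which every step size sequence in [0,1] either stalls or leaves a fixed neighborhood. The local behavior on both sides of the threshold persists under fine time discretization.

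**Keywords:** transportation; dynamic stochastic user equilibrium; Barzilai-Borwein step size; bottleneck model; lower bound

## 1. Introduction

The stochastic user equilibrium (SUE) problem is usually solved by moving the current flow toward the result of a stochastic network loading. Much algorithmic work keeps this direction and changes only the step size. Du et al. (2021) introduced the BB step size into this framework and reported large gains on static networks. Their Section 6.3 extends the method to the dynamic SUE (DSUE) problem with departure time choice. They caution that it may fail when costs are not monotone, suggest bounding the step size to keep flows positive, and leave the DSUE case for future study. We ask whether this scheme, or any better step size scheme, can work there.

For the static logit model with separable nondecreasing link costs, Bagchi and Boyles (2026) showed that the Jacobian of the loading map has real nonpositive eigenvalues. A small constant step therefore always converges locally. BB steps can cycle on strongly convex problems (Burdakov et al., 2019), but other step sizes solve those problems.

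For departure time choice, the deterministic equilibrium of Vickrey (1969) is unstable under many adjustment processes (Iryo, 2008; Guo et al., 2018; Bar-Gera et al., 2026), although not under all (Jin, 2020). Its cost map is not monotone (Lamotte and Geroliminis, 2021). These results do not decide the logit case, in which perception errors act as damping. The logit equilibrium was derived by de Palma et al. (1983), and adjustment toward it was simulated by Ben-Akiva et al. (1984). In the experiments of de Palma (2000), a logit process converged when perception errors were large enough. To our knowledge, the boundary of this regime has not been determined.

This paper makes three contributions. First, we find all eigenvalues of the Jacobian from one explicit scalar equation. This gives a necessary and sufficient condition for local linear convergence that covers all step size schemes with values in [0,1]. Second, we prove that the condition fails for sufficiently long peaks, and that the usual predetermined schemes then fail from generic starting points. Third, for a standard calibration, we prove that there is exactly one threshold and locate it at a peak of between 129 and 140 minutes.

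The general tools are classical. Eigenvalue conditions for averaging processes appear in Cantarella and Cascetta (1995) and Bar-Gera and Boyce (2006). Hopkins (1999) studied the instability of smoothed best responses in finite games. We use the standard invariant cone method, and pass from local to generic non-convergence in the manner of Lee et al. (2016).

Section 2 reviews the step size schemes, and Section 3 presents the model. Section 4 proves the criterion and the lower bounds. Section 5 locates the threshold, Section 6 gives extensions, and Section 7 concludes.

## 2. Review of Step Size Determination Schemes

Let $F$ be the loading map and $f^*=F(f^*)$ the equilibrium. We consider the iteration

$$f^{n+1}=f^n+\alpha_n\,\big(F(f^n)-f^n\big). \tag{1}$$

Let $\Delta f$ and $\Delta T$ be the latest changes in $f$ and in $T(f)=f-F(f)$. The two step sizes of Barzilai and Borwein (1988) are

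$$\frac{\langle \Delta f,\Delta T\rangle}{\langle\Delta T,\Delta T\rangle}\qquad\text{and}\qquad\frac{\langle\Delta f,\Delta f\rangle}{\langle\Delta f,\Delta T\rangle}.$$

Truncating them to [0,1] keeps the flows feasible. Steps in [0,1] are also used by the method of successive averages (MSA), self-regulated averaging (Liu et al., 2009), and backtracking from a unit step.

A *run* is any sequence satisfying Eq. (1), however its steps are chosen. The steps may even depend on the solution.

**Definition 1.** The equilibrium is *locally solvable* if there are $r,M>0$ and $\sigma\in(0,1)$ with the following property. From every feasible $f^0$ with $\|f^0-f^*\|\le r$, some run with steps in [0,1] satisfies $\|f^n-f^*\|\le M\sigma^n\|f^0-f^*\|$ for all $n$.

The norm is specified in Section 4.

## 3. The Logit Bottleneck Model

### 3.1. Formulation

A demand $q$ passes through a point queue with capacity $s$. A departure rate $f(t)$, $t\in\mathbb R$, is feasible if $f\ge0$ and $\int f=q$. The free-flow time and the desired arrival time are zero. Measured in units of travel time, the penalty for arriving at time $y$ is

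$$D(y)=\max\{-\beta y,\gamma y\},\qquad 0<\beta<1,\quad\gamma>0 .$$

Let $\theta$ be the dispersion parameter. We measure time in units of $1/\theta$ and flow rates in units of $s$, so that the demand becomes

$$N=\theta q/s .$$

The queueing delay, the cost and the loading map are then

$$\tau[f](t)=\max_{u\le t}\int_u^t(f-1),\qquad c[f](t)=\tau+D(t+\tau),\qquad F(f)=\frac{N e^{-c[f]}}{\int e^{-c[f]}}. \tag{2}$$

This is the single-path, continuous-time form of Eqs. (52)-(55) of Du et al. (2021). The formulas also make sense for integrable $f$ of either sign. Throughout, we assume $N>N_0=1/\beta+1/\gamma$; otherwise no queue forms at equilibrium. We write

$$a=1-\beta,\qquad b=1+\gamma,\qquad k=b/a,\qquad \phi(y)=y+D(y).$$

Thus $\phi$ has slope $a$ for $y<0$ and slope $b$ for $y>0$.

### 3.2. The equilibrium

The structure of the equilibrium is due to de Palma et al. (1983). We derive it in the form needed below.

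**Proposition 1.** *There is a unique equilibrium $f^*=e^{m-c[f^*]}$. Its queue is positive exactly on an interval $(-E,L)$, where $E=m/\beta>0$. Put $\varepsilon=f^*(L)=e^{m-\gamma L}$ and $P=1/\beta+\varepsilon/\gamma$. Then $\varepsilon<1$, and*

$$N=E+L+P,\qquad \frac1b<\varepsilon<\frac1b+\frac{e^{-bL}}a,\qquad \frac{dm}{dL}=\frac{1/\varepsilon-1}{1-e^{-E-L}}. \tag{3}$$

*As $L$ increases from $0$ to $\infty$, $N$ increases strictly from $N_0$ to $\infty$.*

**Proof.** An equilibrium is continuous and satisfies $f=e^{m-c}\le e^{m-D}$ for some $m$. Since $N>N_0$, we have $m>0$. There is no queue before $-E$, because $f<1$ there. The queue is positive on $(-E,m/\gamma)$: if $\tau(t)=0$ at such a time, then $f>1$ near $t$, which forces $\tau(t)>0$.

While the queue lasts, the arrival time $y=t+\tau$ obeys $y'=f=e^{m+t-\phi(y)}$. Integration gives

$$e^t=e^y+h(y),\qquad h(y)=\int_{-E}^y e^v\big(e^{D(v)-m}-1\big)\,dv .$$

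The function $h$ decreases on $[-E,m/\gamma]$ and then increases to infinity. The queue therefore clears at its unique zero $L>m/\gamma$, and $f<1$ afterwards. Conversely, for each $m>0$ this construction gives a fixed point of Eq. (2). It has mass $E+L$ inside $(-E,L)$ and mass $P$ outside.

Differentiating $h(L)=0$ gives the formula for $m'=dm/dL$. Hence $dN/dL=Pm'+1-\varepsilon>0$. Also $(L,N)\to(0,N_0)$ as $m\to0$, and both tend to infinity with $m$. This proves existence and uniqueness.

Finally, $h(L)=0$ reads

$$1/\varepsilon=b-(k-1)e^{-m-L}+k\beta e^{-E-L}.$$

Since $k\beta<k-1$ and $E>m$, we get $1/\varepsilon<b$. Since $e^{-m-L}=e^{-bL}/\varepsilon$, we also get $b\varepsilon<1+ke^{-bL}$. ∎

## 4. The Limit of Step Size Determination

Errors $e=f-f^*$ are measured in the Hilbert space

$$\mathcal H=\Big\{e:\ \int e=0,\ \ \|e\|^2=\int e^2/f^*<\infty\Big\}.$$

Let $\mathcal H_\infty$ be the dense subspace on which $e/f^*$ is bounded. If $v\in\mathcal H_\infty$, then $f^*+\eta v$ is feasible for small $\eta$. Spectra refer to the complexification of $\mathcal H$. The positive constants $C$ and $\kappa$ may change between occurrences.

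### 4.1. The Jacobian and its spectrum

Let $t_0$ be the equilibrium departure time that gives arrival at time zero. Set $w=a$ on $(-E,t_0)$, $w=b$ on $(t_0,L)$, and $w=0$ elsewhere. Define

$$Ge(t)=w(t)\int_{-E}^te,\qquad Ke=f^*\cdot\Big(Ge-\frac1N\int f^*Ge\Big).$$

By the Arzelà-Ascoli theorem, $G$ is compact from $\mathcal H$ to $L^2(f^*dt)$. Hence $K$ is compact on $\mathcal H$. Although the queue is not a smooth function of the flow, $F$ has derivative $-K$ at $f^*$ in a strong sense.

**Proposition 2.** *Write $F(f^*+e)=f^*-Ke+R(e)$. There is $\delta_0>0$ such that, whenever $\|e\|,\|\tilde e\|\le\delta\le\delta_0$,*

$$\|R(e)-R(\tilde e)\|\le C\delta^{1/3}\|e-\tilde e\|. \tag{4}$$

*In particular, $\|R(e)\|\le C\|e\|^{4/3}$ for $\|e\|\le\delta_0$.*

**Proof.** Let $A(u)=\int_{-E}^u(f^*-1)$. For $f^*$, the maximum in Eq. (2) is attained at $u^*=-E$ if $t\in(-E,L)$, and at $u^*=t$ otherwise. Proposition 1 gives the following facts:

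- $A'(u)=e^{\beta(u+E)}-1$ for $u\le -E$;
- $A>0$ on $(-E,L)$, with $A'(-E)=0$ and $A''(-E)=\beta$;
- $A(L)=0$, and $A'\le\varepsilon-1<0$ on $[L,\infty)$.

Considering $t\le-E$, $-E<t<L$ and $t\ge L$ in turn, we obtain

$$A(u)-A(u^*)\ge\kappa\min\{(u-u^*)^2,\ |t-L|,\ 1\}\qquad(u\le t).$$

Now let $u$ attain the maximum for $f^*+e$. Comparison with $u^*$ and the Cauchy-Schwarz inequality give

$$A(u)-A(u^*)\le\Big|\int_u^{u^*}e\Big|\le C\delta\min\{1,|u-u^*|^{1/2}\}.$$

Thus $|u-u^*|=O(\delta^{2/3})$, unless $t$ lies within $O(\delta)$ of $L$. The same holds for a maximizer $\tilde u$ belonging to $\tilde e$.

Put $d=e-\tilde e$. Then

$$\int_{\tilde u}^td\ \le\ \tau[f^*+e](t)-\tau[f^*+\tilde e](t)\ \le\ \int_u^td .$$

The difference of the delays is therefore $O(\|d\|)$ everywhere. Outside the exceptional interval it equals $\int_{u^*}^td+O(\delta^{1/3}\|d\|)$.

The cost is $\phi(t+\tau)-t$, and both arrival times lie on the same linear piece of $\phi$ as at equilibrium unless $|t-t_0|=O(\delta)$. So the difference of the costs is $Gd+O(\delta^{1/3}\|d\|)$ outside a set of measure $O(\delta)$. On that set, both the difference and $Gd$ are $O(\|d\|)$. The total error in $L^2(f^*dt)$ is thus $O(\delta^{1/3}\|d\|)$.

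Finally, $F/f^*=Ne^{-x}/\int f^*e^{-x}$, where $x=c-c[f^*]$ is uniformly $O(\delta)$. This expression is smooth in $x\in L^\infty$, and its derivative at zero is $x\mapsto-x+N^{-1}\int f^*x$. Linearizing it adds an error $O(\delta\|d\|)$. ∎

With $J=I+K$, every run satisfies

$$e^{n+1}=(I-\alpha_nJ)e^n+\alpha_nR(e^n). \tag{5}$$

Put $V=bL+aE$ and define

$$\chi(z)=P+\int_{-E}^Le^{z(\phi(L)-\phi(y))}dy=P+\frac1b\int_0^{bL}e^{zv}dv+\frac1a\int_{bL}^{V}e^{zv}dv. \tag{6}$$

A traveler who leaves the queue at time $y$ imposes the marginal external cost $\phi(L)-\phi(y)$ on those behind. The $P$ travelers outside the queue impose none. Thus $\chi/N$ is the moment generating function of the marginal external cost.

**Proposition 3.** *The spectrum of $J$ consists of $1$ and the eigenvalues $\mu=1+1/z$, where $\chi(z)=0$. Such an eigenvalue has $\operatorname{Re}\mu\le0$ exactly when $z$ lies in*

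$$\Omega=\{z:|z+\tfrac12|\le\tfrac12\},$$

*and $\operatorname{Re}\mu<0$ exactly when $z$ lies in the interior of $\Omega$.*

**Proof.** Since $K$ is compact, it suffices to solve $e=zKe$. This equation holds if and only if $\int e=0$ and $e=f^*(zGe+\lambda)$ for some constant $\lambda$.

On $[-E,L]$, the function $x(t)=\int_{-E}^te$ then solves

$$x'=zf^*w\,x+\lambda f^*,\qquad x(-E)=0 .$$

Along the equilibrium, $f^*dt=dy$ and $f^*w\,dt=d\phi(y)$. Variation of constants gives $x(L)=\lambda(\chi(z)-P)$. Outside $[-E,L]$ we have $e=\lambda f^*$, which has mass $\lambda P$. Hence $\int e=\lambda\chi(z)$.

Since $\lambda=0$ forces $e=0$, a nonzero solution exists exactly when $\chi(z)=0$. This solution belongs to $\mathcal H_\infty$. The remaining claims follow from $\operatorname{Re}\mu=(|z|^2+\operatorname{Re}z)/|z|^2$. ∎

### 4.2. The convergence criterion

**Proposition 4.** *The equilibrium is locally solvable if and only if $\chi$ has no zero in $\Omega$. More precisely:*

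*(a) If $\chi$ has no zero in $\Omega$, every sufficiently small positive constant step converges locally at a linear rate.*

*(b) If $\chi$ has a zero in $\Omega$, the equilibrium is not locally solvable.*

*(c) If $\chi$ has a zero in the interior of $\Omega$, there are $\kappa>0$ and a nonzero bounded linear functional $\ell$ such that*

$$\sup_n\|e^n\|\ge\kappa\,|\ell(e^0)|^{3/4} \tag{7}$$

*for every run with nonnegative steps that converges to $f^*$ or has $\sum\alpha_n=\infty$.*

**Proof.** (a) The spectrum of $J$ is a compact subset of the open right half-plane. For small $\alpha>0$, the operator $I-\alpha J$ has spectral radius below one, so it is a contraction in an equivalent norm. By Eq. (4), the map in Eq. (5) is a contraction near zero.

(b) Let $\mu$ be an eigenvalue with $\xi=-\operatorname{Re}\mu\ge0$. By compactness of $K$, there is a functional $\ell$ of norm one with $\ell J=\mu\ell$. For $\alpha\ge0$ we have $|1-\alpha\mu|\ge1+\alpha\xi$. Hence, whenever $\|e^n\|\le\delta_0$,

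$$|\ell(e^{n+1})|\ge(1+\alpha_n\xi)|\ell(e^n)|-C\alpha_n\|e^n\|^{4/3}. \tag{8}$$

Choose a real $v\in\mathcal H_\infty$ with $\ell(v)\ne0$, and let $e^0=\eta v$ with $\eta>0$ small. For a run as in Definition 1, summing Eq. (8) gives

$$|\ell(e^n)|\ge\eta|\ell(v)|-O(\eta^{4/3})$$

uniformly in $n$. This contradicts $e^n\to0$.

(c) Now $\xi>0$. We may assume $\ell(e^0)\neq0$. Let $S=\sup_n\|e^n\|$. If $S>\delta_0$, then $S\ge\delta_0^{1/4}|\ell(e^0)|^{3/4}$.

Suppose instead that $S\le\delta_0$ and $CS^{4/3}\le\xi|\ell(e^0)|/2$. Induction in Eq. (8) gives

$$|\ell(e^n)|\ge|\ell(e^0)|\prod_{j<n}(1+\xi\alpha_j/2).$$

This excludes both convergence and $\sum\alpha_n=\infty$. Hence $CS^{4/3}>\xi|\ell(e^0)|/2$, which proves Eq. (7). ∎

In case (c), a run from $f^*+\eta v$ can converge only after its error has grown by a factor of order at least $\eta^{-1/4}$.

For the next result, set $\zeta=bLz$. Eq. (6) becomes

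$$g(\zeta):=bz\chi(z)=ke^{(1+\rho)\zeta}-(k-1)e^{\zeta}-1+\nu\zeta, \tag{9}$$

where

$$\nu=\frac PL,\qquad \rho=\frac{aE}{bL}=\frac{a\gamma}{b\beta}\Big(1+\frac{\ln\varepsilon}{\gamma L}\Big). \tag{10}$$

Writing $\zeta=-X+iB$, we have

$$z\in\Omega\iff|\zeta|^2\le bLX. \tag{11}$$

**Proposition 5.** *Fix any $\beta\in(0,1)$ and $\gamma>0$.*

*(a) Every zero of $\chi$ has $|\operatorname{Im}z|>\pi/V$. In particular, the equilibrium is locally solvable if $V\le2\pi$.*

*(b) For all sufficiently large $N$, $\chi$ has a zero in the interior of $\Omega$.*

**Proof.** (a) By Eq. (6), $\chi>0$ on the real axis, and $\operatorname{Im}\chi\ne0$ when $0<|\operatorname{Im}z|\le\pi/V$. On $\Omega$ we have $|\operatorname{Im}z|\le1/2$.

(b) As $N\to\infty$, we have $\nu\to0$ and $\rho\to\bar\rho=a\gamma/(b\beta)$. So $g$ converges locally uniformly to

$$g_\infty(\zeta)=ke^{(1+\bar\rho)\zeta}-(k-1)e^\zeta-1 .$$

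A zero of $g_\infty$ satisfies $k=(k-1)e^{-\bar\rho\zeta}+e^{-(1+\bar\rho)\zeta}$. The triangle inequality excludes $\operatorname{Re}\zeta>0$.

Suppose that all zeros were on the imaginary axis. The nonzero ones would form pairs $\pm iy$. By Hadamard's factorization theorem, $e^{-d\zeta}g_\infty(\zeta)$ would be even or odd for some real $d$. The coefficients of its largest and smallest exponents would then have equal modulus. These coefficients are $k>1$ and $-1$, a contradiction.

Hence $g_\infty$ has a zero with negative real part. By Hurwitz's theorem it is a limit of zeros of $g$. Since $L\to\infty$, these zeros eventually satisfy Eq. (11) strictly. ∎

**Remark 1.** If $e\in\mathcal H$ is supported in $(-E,L)$, then

$$\int e\,Ge=-\tfrac12(b-a)\Big(\int_{-E}^{t_0}e\Big)^2 .$$

The cost is therefore non-monotone for every $N>N_0$. A monotonicity check cannot distinguish the solvable cases from the others.

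### 4.3. Non-convergence results

Define $\Gamma_\alpha(\mu)=\alpha|\mu|^2-2\operatorname{Re}\mu$, so that $|1-\alpha\mu|^2=1+\alpha\Gamma_\alpha(\mu)$. Call a closed interval $\mathcal I\subset[0,1]$ *separating* if there is a finite nonempty set $U$ of eigenvalues of $J$ such that

$$\min_U\Gamma_\alpha>\max\Big\{0,\ \sup_{\operatorname{spec}(J)\setminus U}\Gamma_\alpha\Big\}\qquad\text{for all }\alpha\in\mathcal I. \tag{12}$$

A run *stalls* if $\sum\alpha_n<\infty$ and its distance from the equilibrium stays bounded away from zero.

**Proposition 6.** *Let $\mathcal I$ be separating. There are $r>0$ and an open cone $\mathcal C\subset\mathcal H$, which meets $\mathcal H_\infty$, with the following property. Suppose two runs use the same steps in $\mathcal I$, have their initial difference in $\mathcal C$, and always stay within distance $r$ of $f^*$. Then $\sum\alpha_n<\infty$, and the distance between the runs stays bounded away from zero.*

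*In particular, every run from $f^*+\mathcal C$ with steps in $\mathcal I$ either stalls or leaves the ball of radius $r$ about $f^*$.*

**Proof.** Since $\Gamma_\alpha(1)<0$, we have $1\notin U$, so $U$ is isolated in the spectrum. Choose disjoint bounded open neighborhoods $O_1$ of $U$ and $O_2$ of the remaining spectrum on which Eq. (12) holds with a uniform margin. Put

$$m_\alpha=\inf_{O_1}|1-\alpha\mu|,\qquad M_\alpha=\sup_{O_2}|1-\alpha\mu| .$$

Then $m_\alpha\ge\max\{1,M_\alpha\}+2\kappa\alpha$ on $\mathcal I$ for some $\kappa>0$.

Write $d=d_1+d_2$ for the corresponding spectral decomposition. Define $|d_j|$ as the supremum of $\|\psi(J)d_j\|$ over holomorphic $\psi$ with $|\psi|\le1$ on $O_j$. By Cauchy's formula, these norms are equivalent to the original one. By construction,

$$|(I-\alpha J)d_1|\ge m_\alpha|d_1|,\qquad|(I-\alpha J)d_2|\le M_\alpha|d_2| .$$

Let $d=e-\tilde e$ be the difference of the two runs. By Eq. (4), we can choose $r$ so that both components of $R(e)-R(\tilde e)$ have norm at most $\kappa\max\{|d_1|,|d_2|\}$. If $|d_2|\le|d_1|$, the next difference $d^+$ satisfies

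$$|d_1^+|\ge(m_\alpha-\kappa\alpha)|d_1|\ge(1+\kappa\alpha)|d_1|,\qquad|d_2^+|\le(M_\alpha+\kappa\alpha)|d_1|\le|d_1^+| .$$

Induction proves the claim with $\mathcal C=\{d:|d_2|<|d_1|\}$. The set $U$ is closed under conjugation, so $\mathcal C$ contains the real or imaginary part of an eigenfunction, which lies in $\mathcal H_\infty$. For the last statement, take the second run to be constantly $f^*$. ∎

For predetermined schemes, the failure is global. We give $\mathcal H_\infty$ the complete norm $\|e/f^*\|_\infty$. The profiles with $f/f^*$ bounded above and away from zero form an open set of feasible flows in $f^*+\mathcal H_\infty$. This set contains the free-flow loading.

**Proposition 7.** *Suppose $\chi$ has a zero in the interior of $\Omega$. Fix a convergent sequence $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$, such as a constant step or the MSA sequence $1/2,1/3,\dots$. The starting points whose runs converge to $f^*$ in $\mathcal H$ form a meagre subset of $f^*+\mathcal H_\infty$.*

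**Proof.** We first show that $f\mapsto(1-\alpha)f+\alpha F(f)$ is injective for $\alpha\in(0,1)$. Suppose $f$ and $\tilde f$ have the same image. Write $F(f)=\Lambda e^{-c}$ and $F(\tilde f)=\tilde\Lambda e^{-\tilde c}$, labeled so that $\Lambda\le\tilde\Lambda$. The cost is increasing and Lipschitz in the delay, and $e^{-D}\le Cf^*$. Hence $d=f-\tilde f$ satisfies

$$d\ge\frac{\alpha\Lambda}{1-\alpha}\big(e^{-\tilde c}-e^{-c}\big)\ge-Cf^*(\tilde\tau-\tau)_+ .$$

Let $d_-$ be the negative part of $d$. Eq. (2) gives $\tilde\tau(t)-\tau(t)\le\int_{-\infty}^td_-$. Therefore $d_-(t)\le Cf^*(t)\int_{-\infty}^td_-$, and Gronwall's inequality gives $d_-=0$. Since $\int d=0$, it follows that $d=0$.

On a bounded subset of $f^*+\mathcal H_\infty$, the delays are uniformly Lipschitz and vanish outside a common bounded interval. So the continuous map $F$ is compact on this space. Schauder's invariance of domain theorem states that an injective map of the form identity plus a continuous compact map on a Banach space is open (Deimling, 1985). Each map $f^0\mapsto f^n$ is thus continuous and open.

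Let $\bar\alpha=\lim\alpha_n$. The maximum of $\Gamma_{\bar\alpha}$ on the spectrum is positive. It is attained on a finite set $U$, because the spectrum accumulates only at $1$. By continuity, a small neighborhood $\mathcal I$ of $\bar\alpha$ in [0,1] is separating. It contains $\alpha_n$ for all $n\ge n_0$.

For $n\ge n_0$, let $\mathcal S_n$ be the set of points whose run, started at iteration $n$, stays within $\mathcal H$-distance $r$ of $f^*$. This set is closed. By Proposition 6, no two of its points differ by an element of $\mathcal C$, so it has empty interior. Its preimage under the continuous open map $f^0\mapsto f^n$ is therefore nowhere dense. Every convergent run starts in one of these countably many preimages. ∎

## 5. Numerical Results

Small (1982) estimated logit coefficients of magnitude 0.106, 0.065 and 0.254 per minute for travel time, earliness and lateness. We round the ratios to $\beta=0.6$ and $\gamma=2.4$ and omit his fixed lateness penalty. The following proof uses only finitely many evaluations of elementary functions.

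**Proposition 8.** *Let $\beta=0.6$ and $\gamma=2.4$. There is a number $N^*\in(13.7,14.8)$ such that, for $N>N_0$, the equilibrium is locally solvable if and only if $N<N^*$. For every $N>N^*$, $\chi$ has a zero in the interior of $\Omega$ and the whole interval $[0,1]$ is separating.*

**Proof.** Here $b=3.4$, $k=8.5$ and $0<\rho<8/17$. The equation $g(\zeta)=0$ reads

$$e^\zeta W=-Z,\qquad W=7.5-8.5e^{\rho\zeta},\qquad Z=1-\nu\zeta. \tag{13}$$

*Step 1: Counting zeros.* On the line $B=2\pi$,

$$\operatorname{Im}g=8.5e^{-(1+\rho)X}\sin(2\pi\rho)+2\pi\nu>0 .$$

For large $H$, follow $\arg g$ along the path $H\to H+2\pi i\to-H+2\pi i\to-H$. On the first side it goes from $0$ to $2\pi(1+\rho)+o(1)$. On the second it stays in $(2\pi,3\pi)$. On the third $\operatorname{Re}g<0$, so it ends at $3\pi$.

By symmetry and the argument principle, $g$ has three zeros in the strip $|B|\le2\pi$. Its only real zero is the simple zero at the origin. Hence there is exactly one zero $\zeta_1$ with $0<B<2\pi$. It is simple and depends smoothly on $L$.

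A zero outside the strip with $X>0$ has $e^X\le|W|\le16$. Every zero outside the strip therefore satisfies

$$\frac X{|\zeta|^2}\le\frac{\ln16}{(\ln16)^2+4\pi^2}<\frac1{17}. \tag{14}$$

By Eq. (11), only $\zeta_1$ and $\bar\zeta_1$ can give zeros in $\Omega$ when $L\le5$.

*Step 2: Short peaks.* If $L\le1.25$, then $V<5L<2\pi$, and Proposition 5(a) applies.

If $1.25\le L\le1.8$, Eqs. (3) and (10) give $\rho\le0.35$ and $\nu\ge0.99$. A zero in $\Omega$ would satisfy $|\zeta|^2\le6.12X$ and, by Proposition 5(a), $|B|>\pi/1.35>2.32$. These inequalities imply

$$X>1,\qquad|Z|^2\ge2\nu X+\nu^2|\zeta|^2\ge1.3|\zeta|^2 .$$

Thus $|W|=e^X|Z|>3.09|\zeta|$. But $W=7.5(1-e^{\rho\zeta})-e^{\rho\zeta}$ gives $|W|\le7.5\rho|\zeta|+1<3.06|\zeta|$. So there is no zero in $\Omega$ for $L\le1.8$.

*Step 3: Enclosing $\zeta_1$.* Eq. (13) holds wherever both of the following functions vanish:

$$\Phi=X+\ln|Z|-\ln|W|,\qquad\Psi=B-\pi+\arg\bar Z-\arg\bar W .$$

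Table 1 lists rectangles $[X_-,X_+]\times[B_-,B_+]$ and bounds for $\Phi$ and $\Psi$ on their sides. The ranges $[\nu_-,\nu_+]$ and $[\rho_-,\rho_+]$ follow from Eqs. (3) and (10).

**TABLE 1** Enclosures of $\zeta_1$

| $L$ | $\nu$ | $\rho$ | $X$ | $B$ | $\Phi$ at $X_-$ | $\Phi$ at $X_+$ | $\Psi$ at $B_-$ | $\Psi$ at $B_+$ |
|---|---|---|---|---|---|---|---|---|
| [1.8, 3.6] | [.497, 1] | [.337, .405] | [.5, 1.4] | [2.7, 3.35] | < −.05 | > .06 | < −.05 | > .01 |
| [3.6, 5] | [.357, .498] | [.403, .423] | [1.05, 1.6] | [2.85, 3.35] | < −.11 | > .13 | < −.13 | > .14 |
| [5, ∞) | [0, .358] | [.422, .471] | [1.1, 2.3] | [2.8, 3.9] | < −.20 | > .11 | < −.10 | > .16 |
| 2.8 | [.639, .640] | [.384, .385] | [1.04, 1.08] | [3.03, 3.08] | < −.01 | > .009 | < −.02 | > .01 |
| 3 | [.596, .597] | [.390, .391] | [1.07, 1.14] | [3.02, 3.10] | < −.03 | > .01 | < −.03 | > .03 |

Monotonicity reduces each bound to one evaluation. The modulus $|Z|$ increases with $\nu$, $X$ and $B$. The angle $\arg\bar Z$ increases with $\nu$ and $B$ and decreases with $X$.

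Next write $\bar W=7.5-8.5pe^{-i\omega}$, with $p=e^{-\rho X}$ and $\omega=\rho B\in(0,\pi)$. Every row satisfies $17e^{-\rho_+X_+}>15\cos(\rho_-B_-)$. Differentiation then shows that $|W|$ increases with $p$ and $\omega$, while $\arg\bar W$ increases with $p$ and decreases with $\omega$. The bounds are obtained at the following points.

| Side | $(\nu,X,B)$ in $Z$ | $(p,\omega)$ in $W$ |
|---|---|---|
| $X_-$ | $(\nu_+,X_-,B_+)$ | $(e^{-\rho_+X_-},\ \rho_-B_-)$ |
| $X_+$ | $(\nu_-,X_+,B_-)$ | $(e^{-\rho_-X_+},\ \rho_+B_+)$ |
| $B_-$ | $(\nu_+,X_-,B_-)$ | $(e^{-\rho_+X_+},\ \rho_+B_-)$ |
| $B_+$ | $(\nu_-,X_+,B_+)$ | $(e^{-\rho_-X_-},\ \rho_-B_+)$ |

By the Poincaré-Miranda theorem, each rectangle contains a common zero of $\Phi$ and $\Psi$. By Step 1, this zero is $\zeta_1$.

Let $\Xi(L)=3.4LX/|\zeta_1|^2$, so that $\zeta_1$ gives a zero in $\Omega$ exactly when $\Xi\ge1$. The rectangles show that $\Xi(2.8)<1<\Xi(3)$, and that $\Xi>1$ for all $L\ge3.6$.

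*Step 4: There is only one crossing.* Let $1.8\le L\le3.6$, and let primes denote derivatives in $L$. Eq. (3) gives $|(\ln\varepsilon)'|=|m'-\gamma|<0.07$ and $\ln\varepsilon<-1.2$. By Eq. (10), $\rho'>0$ and $\nu'<0$.

Put $Y=8.5e^{(1+\rho)\zeta_1}$. Implicit differentiation of Eq. (9) gives

$$(1/\zeta_1)'=\frac{\rho'Y+\nu'}{Q},\qquad Q=\zeta_1(Z+\nu+\rho Y).$$

The first row of Table 1 gives $\pi<(1+\rho)B<3\pi/2$ and $\rho|Y|<1.77$. So $Y$ lies in the open third quadrant, and

$$\operatorname{Re}Q>\nu(B^2-X^2-X)-X>0.5,\qquad\operatorname{Im}Q>B(1+\nu+2\nu X-\rho|Y|)>0 .$$

The numerator $\rho'Y+\nu'$ lies in the third quadrant and $Q$ lies in the first. Their quotient has negative real part. Hence $X/|\zeta_1|^2=-\operatorname{Re}(1/\zeta_1)$ is strictly increasing, and so is $\Xi$.

There is thus exactly one crossing $L^*\in(2.8,3)$. Since $N=5L+(\ln\varepsilon)/0.6+P$, the corresponding $N^*$ lies in $(13.7,14.8)$. Proposition 4 gives the first claim.

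*Step 5: Separation.* Let $L>L^*$. Then $X/|\zeta_1|^2>1/17$. For $L\le5$ this follows from $\Xi>1$, and for $L\ge5$ from the third row of Table 1. The table also gives $|\zeta_1|<2\pi$.

Write each point of the spectrum as $\mu=1-\lambda$, where $\lambda=-bL/\zeta$ or $\lambda=0$. By Step 1 and Eq. (14), the pair $\zeta_1,\bar\zeta_1$ gives both the strictly largest $\operatorname{Re}\lambda$ and the strictly largest $|\lambda|$. Moreover,

$$\Gamma_\alpha(\mu)=\alpha-2+2(1-\alpha)\operatorname{Re}\lambda+\alpha|\lambda|^2 .$$

This pair therefore strictly maximizes $\Gamma_\alpha$ for every $\alpha\in[0,1]$. The maximum is positive because $\operatorname{Re}\mu<0$. This proves Eq. (12). ∎

**Remark 2.** With $\theta=0.106$ per minute, the critical value of $q/s$ lies between 129 and 140 minutes. A small constant step solves a two-hour peak locally. For a peak of two and a half hours, Proposition 6 applies to every step size scheme with values in [0,1], including both BB step sizes with any bounds in that interval.

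## 6. Extensions

### 6.1. Discrete departure intervals

Du et al. (2021) use finitely many departure intervals. Divide $[-H,H]$ into intervals of length $\Delta t$, and let the cost of an interval be the mean of $c[f]$ over it. Let $\hat F(f)$ assign the demand to the intervals by the logit formula, uniformly within each interval. A partition is *sufficiently fine* if $\Delta t$ is small enough and $H$ is large enough.

**Proposition 9.** *For sufficiently fine partitions, $\hat F$ has an equilibrium $\hat f$, and $\hat f\to f^*$ as $\Delta t\to0$ and $H\to\infty$. For such partitions:*

*(a) If $\chi$ has no zero in $\Omega$, a small constant step converges locally and linearly to $\hat f$.*

*(b) If $\mathcal I$ is separating, there are feasible discrete starting points arbitrarily near $\hat f$ from which every run with steps in $\mathcal I$ either stalls or leaves a ball about $f^*$. The radius of this ball does not depend on the partition.*

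**Proof.** Let $\Pi$ average over the intervals and give zero outside $[-H,H]$. Put $f_0=\hat F(f^*)$. Since $\ln f^*$ is Lipschitz, the operators $\Pi$ are uniformly bounded on $L^2(f^*dt)$ and converge strongly to the identity. For the same reason, $f_0/f^*$ is uniformly bounded and tends to one pointwise. Thus $\|f_0-f^*\|\to0$.

With $x=c-c[f^*]$, we have $\hat F=Nf_0e^{-\Pi x}/\int f_0e^{-\Pi x}$. The last paragraph of the proof of Proposition 2 therefore applies, with uniform constants, when $K$ is replaced by

$$\hat Ke=f_0\cdot\Big(\Pi Ge-\frac1N\int f_0\,\Pi Ge\Big).$$

Since $G$ is compact and the factors following it converge strongly, $\|\hat K-K\|\to0$.

Define $\hat R(e)=\hat F(f^*+e)-f^*+Ke$. Then $\hat R(0)\to0$, and $\hat R$ has Lipschitz constant at most $C\delta^{1/3}+o(1)$ on the ball of radius $\delta$. The operator $J$ is invertible because $\chi(-1)>0$. The contraction principle applied to $e=J^{-1}\hat R(e)$ gives $\hat f$ and its convergence to $f^*$.

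The proofs of Propositions 4(a) and 6 use only that the remainder has a small Lipschitz constant. They apply to $\hat F$, with the constant run $\hat f$ in place of $f^*$.

It remains to find discrete starting points for (b). Take a nonzero real $v$ in the spectral subspace of $U$. Then $\hat Kv$ is a step function with zero integral, and it tends to $Kv\in\mathcal C$. So $\hat f+\eta\hat Kv$ has the required properties for small $\eta>0$. ∎

### 6.2. Combined departure time and path choice

Consider the nested model of Du et al. (2021) on identical parallel paths with total capacity $s$. If all paths carry the same flow, the loading splits the demand equally among them. The expected perceived cost then differs from the common path cost by a constant. Runs from symmetric starting points are thus runs of our model, with $\theta$ equal to the departure time dispersion parameter. The lower bounds of Propositions 4 and 6 apply to these runs for every value of the path choice parameter.

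## 7. Concluding Remarks

For the logit bottleneck model, the zeros of one explicit function decide whether any step size scheme in [0,1] can converge locally at a uniform linear rate. Whenever some scheme can, a constant step can too. For long peaks none can, and under a standard calibration this begins at a peak of a little over two hours.

The results have three limits. We do not prove that the BB step itself converges below the threshold. The lower bounds for adaptive schemes are local, so they do not exclude a run that moves away and later converges. Negative steps, which need not preserve feasibility, are not covered. Within these limits, reliable solution of long peaks calls for a different search direction. The operator $J$ is invertible for every $N>N_0$, which makes Newton-type directions a natural candidate.
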